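\documentclass{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Weak lower semicontinuity and weaker norms]{Sequential weak lower semicontinuity as lower semicontinuity in a weaker norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the calculus of variations, the sequential weak lower semicontinuity of a coercive function is often treated as ordinary lower semicontinuity in a weaker norm supplied by a compact embedding. We ask in which Banach spaces a suitable weaker norm always exists. For a separable space we show that this happens iff every bounded array of weakly null sequences has a weakly null diagonal. The result rests on a separation theorem for nonconvex sets which needs no separability: under the same condition, a point either is the weak limit of a sequence from a given bounded set or is separated from that set by a completely continuous operator. This extends the theorem of Rosenthal and Bourgain--Fremlin--Talagrand on spaces not containing $\ell_1$. It also yields a dichotomy: on the unit ball of any Banach space, the topology of the sequentially weakly closed sets is either induced by a locally convex topology or not even regular.
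\end{abstract}

\maketitle

\section{Introduction and the main results}

All spaces below are real. The letter $E$ denotes a Banach space, $B$ its closed unit ball, and $B^*$ the closed unit ball of $E^*$ with the weak$^*$ topology. We abbreviate ``sequentially weakly'' to s.w.\ and ``lower semicontinuous'' to l.s.c. The indicator function $I_A$ equals $0$ on $A$ and $+\infty$ elsewhere.

We begin with the terminology.
\begin{enumerate}[(1)]
\item A function $f:E\to(-\infty,+\infty]$ is \emph{proper} if $f\not\equiv+\infty$, \emph{coercive} if the sets $\{f\le t\}$, $t\in\mathbb R$, are bounded, and \emph{s.w.l.s.c} if these sets are s.w.\ closed.
\item A seminorm $p$ on $E$ is \emph{completely continuous} (briefly, c.c) if $p(x_n)\to0$ for every weakly null sequence $(x_n)$. Such a seminorm is norm continuous. The c.c seminorms are exactly the functions $\|T\cdot\|$, where $T$ is a completely continuous operator from $E$ to a Banach space.
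\item The \emph{Pasch--Hausdorff envelope} of $f$ with respect to a seminorm $p$ is $(f\square p)(x)=\inf\{f(y)+p(x-y):y\in E\}$.
\item $kw$ is the topology whose closed sets are the s.w.\ closed sets, and $ckw$ is the locally convex topology generated by the c.c seminorms. Thus $ckw$ is coarser than $kw$.
\item An \emph{array} is a family $(x_{mn})_{m,n\in\N}$ in $B$ in which every row $(x_{mn})_n$ is weakly null. A \emph{diagonal} is a sequence $(x_{m_kn_k})_k$ with $m_1<m_2<\cdots$ and arbitrary $n_k$. It is \emph{full} if $m_k=k$ for all $k$.
\item $E$ has the \emph{diagonal property} if every array has a weakly null diagonal, and the \emph{full diagonal property} if every array has a weakly null full diagonal.
\end{enumerate}
The conditions in (6) are bounded versions of Arhangel'skii's properties $(\alpha_4)$ and $(\alpha_2)$, whose role in topological groups was brought out by Nyikos \cite{Nyi}.

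Tang, Zhang and Guo \cite{TZG} studied the minimization of coercive s.w.l.s.c functions and of coercive l.s.c functions side by side. Their main tool is the following statement, which holds in every normed space, complete or not.

\begin{prop}[{\cite[Lemma 2.4 and Proposition 2.5]{TZG}}]\label{p:TZG}
Let $(X,p)$ be a normed space and $f$ a proper l.s.c function on it that is bounded below. Then the functions $f\square kp$, $k\in\N$, are $k$--Lipschitz, increase pointwise to $f$, and have the same infimum and the same global minimizers as $f$.
\end{prop}

This tool is less convenient for s.w.l.s.c functions. In \cite{TZG} the envelope for the given norm is shown to preserve that class in reflexive spaces and in Schur spaces, and the general case is left open. The difficulty disappears if $f$ is l.s.c for some c.c norm $p$. Then Proposition~\ref{p:TZG} applies to $(E,p)$, and the envelopes are even s.w.\ \emph{continuous}. For example, by the Rellich theorem, every coercive s.w.l.s.c function on $W^{1,2}(0,1)$ is l.s.c for the $L_2$ norm. Conversely, a function that is l.s.c for a c.c norm is always s.w.l.s.c. This suggests the question of the present paper:

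\begin{quote}
\emph{In which Banach spaces is every coercive s.w.l.s.c function simply an l.s.c function for some completely continuous norm?}
\end{quote}

Two known results bear on the question. The first is due to Rosenthal \cite{Ros77} and Bourgain, Fremlin and Talagrand \cite{BFT}; see also \cite[Proposition 4.4]{BKL}.

\begin{prop}\label{p:Ros}
If $E$ contains no copy of $\ell_1$, then every point in the weak closure of a bounded set $A$ is the weak limit of a sequence in $A$.
\end{prop}

In such spaces the weak topology does the work. It cannot do so in any other space: Gabriyelyan, K\k{a}kol and Plebanek \cite{GKP} construct, whenever $E$ contains $\ell_1$, an s.w.\ continuous function on $B$ that is not weakly continuous. The natural substitute is $ckw$, which goes back to Webb \cite{Web}. Following work of G\'omez Gil \cite{Gom} on the bounded weak topology, Gonz\'alez and Guti\'errez compared it with $kw$ on the whole space.

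\begin{prop}[\cite{GG}]\label{p:GG}
$kw=ckw$ iff $E$ is reflexive or has the Schur property.
\end{prop}

Coercive functions involve only bounded sets, and to our knowledge the spaces in which $kw$ and $ckw$ agree on bounded sets have not been identified. The following variant of a classical construction shows the obstacle to separating a bounded set from a point.

\begin{exam}\label{ex}
In $L_1[0,1]$ let $x_{mn}=2^m\chi_{\Delta_m}r_n$, where $\Delta_m=(2^{-m},2^{1-m})$ and $r_n$ are the Rademacher functions. This is an array. Its diagonals are not uniformly integrable, so none is weakly null. Put $A=\{x_{1m}+x_{mn}:m\ge2,\ n\ge1\}$. Every sequence in $A$ has a subsequence along which either $m\to\infty$, or $m$ is constant and the restriction to $\Delta_1$ is a fixed nonzero function. Hence $A$ contains no weakly null sequence. Nevertheless $\inf_Ap=0$ for every c.c seminorm $p$, as one sees by choosing first $m$ and then $n$ large.
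\end{exam}

We prove that the failure of the diagonal argument is the only obstacle. Theorem~\ref{t:main} deals with arbitrary Banach spaces, Theorem~\ref{t:sep} answers the question for separable spaces, and Theorem~\ref{t:one} decides when the norm can be chosen independently of the function.

\begin{thm}\label{t:main}
For a Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ has the diagonal property.
\item For each nonempty bounded $A\subset E$ and each $x\in E$, either some sequence in $A$ converges weakly to $x$, or there is a completely continuous operator $T$ on $E$ with $\inf_{a\in A}\|Ta-Tx\|>0$.
\item For each proper coercive function $f$ that is bounded below and each $x\in E$,
\[
\inf\Big\{\liminf_n f(x_n):x_n\to x\text{ weakly}\Big\}=\sup\{(f\square p)(x):p\text{ a c.c seminorm}\}.
\]
\item Each proper coercive s.w.l.s.c function that is bounded below is a supremum of s.w.\ continuous real functions.
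\item $kw$ and $ckw$ agree on bounded sets.
\item $(B,kw)$ is a regular topological space.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:sep}
For a separable Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ has the diagonal property.
\item Each coercive s.w.l.s.c function is l.s.c for some c.c norm on $E$.
\item For each proper coercive s.w.l.s.c function $f$ that is bounded below there is a c.c norm $p$ such that the s.w.\ continuous Lipschitz functions $f\square kp$ increase pointwise to $f$ and have the same infimum and global minimizers as $f$.
\item Each s.w.l.s.c function that is bounded below, coercive or not, is the pointwise limit of a nondecreasing sequence of s.w.\ continuous real functions.
\end{enumerate}
\end{thm}

\begin{thm}\label{t:one}
For a separable Banach space $E$ the following are equivalent:
\begin{enumerate}[(1)]
\item $E$ has the full diagonal property.
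\item There is a c.c norm $p$ such that every bounded $p$--null sequence is weakly null.
\item There is one c.c norm for which all coercive s.w.l.s.c functions are l.s.c.
\end{enumerate}
\end{thm}

\begin{cor}\label{c}
The conditions of Theorem~\ref{t:main} hold in Schur spaces and in spaces containing no copy of $\ell_1$. They fail in $L_1[0,1]$ and in $W^{1,1}(\Omega)$ for every nonempty open $\Omega\subset\mathbb R^d$. They hold in $C(K)$ iff the compact space $K$ is scattered. For $1\le r,s<\infty$, they fail in $\ell_s(\ell_r)$ iff $s=1<r$.
\end{cor}

The main point is (1)$\Rightarrow$(2) of Theorem~\ref{t:main}. The hypothesis says nothing about convex combinations, and the set $A$ is arbitrary, yet the conclusion provides a convex set that separates $A$ from $x$. This implication contains Proposition~\ref{p:Ros}, which is not used in the proof (Remark~\ref{r:Ros}). It also covers spaces that contain $\ell_1$ and in which $(B,kw)$ is not metrizable (Remark~\ref{r:JT}). The idea is to pass from convex combinations to a finitely additive measure on $B$. Such a measure can either be replaced by a sequence of convex combinations, or be used to build an array without weakly null diagonals.

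Section~\ref{s2} proves these two facts and draws their consequences. Section~\ref{s3} contains the proofs of the main results and closes with remarks on their hypotheses.

\section{Preliminaries on arrays and finitely additive measures}\label{s2}

We first record two ways of producing c.c seminorms.

\begin{lem}\label{l:semi}
\begin{enumerate}[(1)]
\item If $V\subset E$ is convex and symmetric and every weakly null sequence lies eventually in $V$, then the Minkowski functional of $V$ is a c.c seminorm.
\item Given c.c seminorms $p_1,p_2,\dots$, there is a c.c seminorm $p$ such that each $p_i$ is dominated by a multiple of $p$. If $E$ is separable, $p$ can be taken to be a norm.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The sequences $(x/n)_n$ show that $V$ is absorbing, so its Minkowski functional $p$ is a seminorm. If $(x_n)$ is weakly null and $\lambda>0$, then $\lambda x_n\in V$ eventually. Hence $\limsup p(x_n)\le1/\lambda$.

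(2) Rescale so that $p_i\le\|\cdot\|$ and put $p=\sum2^{-i}p_i$. If $E$ is separable, first add to the list the moduli of countably many functionals that separate the points of $E$.
\end{proof}

Call a set \emph{remote} if it contains no weakly null sequence, repetitions being allowed. A remote set does not contain $0$, and every weakly null sequence lies eventually outside it. Finite unions of remote sets are remote.

A \emph{charge} is a finitely additive probability defined on all subsets of $B$. The charges form a compact space under setwise convergence. A charge is \emph{admissible} if it vanishes on all remote subsets of $B$. In that case every set of positive measure contains a weakly null sequence. For $\eps>0$ and $S\subset B^*$ put
\[
U_\eps(S)=\{x\in B:x^*(x)>\eps\text{ for some }x^*\in S\}.
\]
A charge $\mu$ is \emph{tame} if, for every $\eps>0$, every nonempty compact $K\subset B^*$ has a nonempty relatively open subset $W$ with $\mu(U_\eps(W))<\eps$.

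The next lemma replaces a tame charge by a sequence. The transfinite partition in its proof is the one familiar from fragmentability \cite{Rib}.

\begin{lem}\label{l:seq}
Let $\mu$ be a tame charge. For each $n$ let $\mathcal M_n$ be a set of finitely supported probabilities on $B$ whose closure contains $\mu$. Then there are $\nu_n\in\mathcal M_n$ whose barycenters form a weakly null sequence.
\end{lem}

\begin{proof}
Fix $\eps>0$ and define compact sets $K_\xi$ by transfinite recursion. Start with $K_0=B^*$ and take intersections at limit ordinals. If $K_\xi\ne\emptyset$, choose a nonempty relatively open $W_\xi\subset K_\xi$ with $\mu(U_\eps(W_\xi))<\eps$ and put $K_{\xi+1}=K_\xi\setminus W_\xi$. The process ends with the empty set.

Let $H\subset B^*$ be nonempty and compact. By compactness there is a largest ordinal $\xi=\xi_\eps(H)$ with $H\cap K_\xi\neq\emptyset$. For this $\xi$ we have $H\cap K_\xi\subset W_\xi$. Put $C_\eps(H)=U_\eps(W_\xi)$, so that $\mu(C_\eps(H))<\eps$.

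We choose $\nu_n$ recursively. Let $D_n$ be the finite union of the supports of $\nu_1,\dots,\nu_{n-1}$. For a real $t$ let $\Delta_n(t)=[2^{-n}j,2^{-n}(j+1)]$, where $j=\lfloor2^nt\rfloor$. For $x^*\in B^*$ put
\[
H_n(x^*)=\{y^*\in B^*:y^*(x)\in\Delta_n(x^*(x))\text{ for all }x\in D_n\}.
\]
For a fixed $n$ there are only finitely many such sets. So we can choose $\nu_n\in\mathcal M_n$ with
\begin{equation}\label{e:nu}
\nu_n\big(C_\eps(H_i(x^*))\big)<\eps\qquad\big(i\le n,\ x^*\in B^*,\ \eps\in\{1,\tfrac12,\dots,\tfrac1n\}\big).
\end{equation}

Now fix $x^*\in B^*$ and $\eps\in\{1,\frac12,\dots\}$. The compact sets $H_n(x^*)$ contain $x^*$ and decrease with $n$. The ordinals $\xi_\eps(H_n(x^*))$ are therefore nonincreasing, and equal to some $\xi$ for all $n\ge n_0$. Take $y^*\in K_\xi\cap\bigcap_nH_n(x^*)$. Then $y^*\in W_\xi$, and $y^*=x^*$ on $D=\bigcup_nD_n$. Consequently
\[
\{x\in D:x^*(x)>\eps\}\subset U_\eps(W_\xi)=C_\eps(H_{n_0}(x^*)).
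\]
Every $\nu_n$ is supported in $D$. By \eqref{e:nu}, its barycenter $b_n$ satisfies $x^*(b_n)\le2\eps$ for all large $n$. As $\eps$ and $x^*$ are arbitrary and $B^*$ is symmetric, $(b_n)$ is weakly null.
\end{proof}

Let $0<\delta\le1$. An array is \emph{$\delta$--oscillating} if all its entries have norm at least $\delta$ and for every diagonal $(d_k)$ there is $x^*\in B^*$ with
\[
\limsup_kx^*(d_k)-\liminf_kx^*(d_k)\ge\delta.
\]
No diagonal of such an array is weakly Cauchy.

Lemma~\ref{l:key} is the heart of the paper. For two--valued charges, Lemmas~\ref{l:seq} and~\ref{l:key} are close to the known arguments for the bisequentiality of Rosenthal compacta and of selective analytic ideals; see \cite[Chapter 7]{Tod} and \cite{TU}. Convex combinations force us to treat general charges. For these, some measure is lost at each of infinitely many steps, and the losses have to be made summable.

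\begin{lem}\label{l:key}
Let $\mu$ be an admissible charge that is not tame. Assume that $\mu$ takes only the values $0$ and $1$, or that $E$ has the diagonal property. Then $E$ contains a $\delta$--oscillating array for some $\delta$.
\end{lem}

\begin{proof}
There are $\eps\in(0,1]$ and a nonempty compact $K\subset B^*$ such that $\mu(U(W))\ge\eps$ for every nonempty open $W\subset K$, where $U=U_\eps$. Open sets and closures are taken in $K$ throughout.

\emph{Step 1: stable sets.} Call a nonempty open set $W$ \emph{$\eta$--stable} if $\mu(U(W)\setminus U(W'))<\eta$ for every nonempty open $W'\subset W$. Nonempty open subsets of an $\eta$--stable set are $\eta$--stable. Every nonempty open set $O$ contains an $\eta$--stable set: choose $W\subset O$ for which $\mu(U(W))$ is within $\eta/2$ of its infimum over the nonempty open subsets of $O$. By the Baire theorem, the set $G$ of points having an $\eta$--stable neighbourhood for every $\eta>0$ is dense in $K$.

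For a nonempty $Q\subset K$ let
\[
\theta(Q)=\inf\mu\big(U(O_1)\cap\dots\cap U(O_r)\big),
\]
the infimum being over all finite families of open sets each of which meets $Q$. Since $\bigcap U(O_i)\supset U(\bigcap O_i)$, we have $\theta(\{z\})\ge\eps$ for every $z\in K$. We claim that
\begin{equation}\label{e:loss}
\theta(Q\cup\{y_1,y_2,\dots\})\ge\theta(Q)-\sum_j\eta_j
\end{equation}
whenever each $y_j$ lies in an $\eta_j$--stable set that meets $Q$.

The definition of $\theta$ involves finitely many points at a time. By induction it therefore suffices to add one point $y$, lying in an $\eta$--stable set $W$ that meets $Q$. Let $O_1,\dots,O_r$ meet $Q\cup\{y\}$. Let $W'$ be the intersection of $W$ with those $O_i$ that contain $y$. Let $R$ be the intersection of $U(W)$ with the sets $U(O_i)$ for which $y\notin O_i$. Then $\mu(R)\ge\theta(Q)$, and $\bigcap_iU(O_i)\supset R\cap U(W')$. Since $R\subset U(W)$, the last set has measure at least $\theta(Q)-\eta$. This proves \eqref{e:loss}.

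\emph{Step 2: the array.} By a \emph{pair} we mean a couple $(z,W)$ with $W$ open and $z\in G\cap W$. We construct the rows of the array together with nonempty countable sets $\mathcal P_1,\mathcal P_2,\dots$ of pairs, each with a fixed enumeration. Let $Q_m$ be the set of first coordinates of the pairs in $\mathcal P_1\cup\dots\cup\mathcal P_m$. We keep $\theta(Q_m)>0$. Start with $\mathcal P_1=\{(z_0,K)\}$ for some $z_0\in G$.

Suppose that $\mathcal P_1,\dots,\mathcal P_m$ are defined. Let $\mathcal F_m$ consist of the first $m$ members of each of these sets (all members, if there are fewer). Put $\eta=\theta(Q_m)/(2|\mathcal F_m|)$. For each $\pi=(z,W)\in\mathcal F_m$ choose open neighbourhoods
\[
W\supset W^\pi_1\supset W^\pi_2\supset\cdots
\]
of $z$ such that $W^\pi_n$ is $2^{-n}\eta$--stable. If $\mu$ is two--valued, then $\mu(U(O))=1$ for all nonempty open $O$, and we simply take $W_n^\pi=W$ for all $n$. The sets
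\[
P_n=\bigcap_{\pi\in\mathcal F_m}U(W^\pi_n)
\]
decrease and have measure at least $\theta(Q_m)>0$. So each of them contains a weakly null sequence.

There is a weakly null sequence $(x_{mn})_n$ with $x_{mn}\in P_n$ for all $n$. This is clear in the two--valued case, where $P_n$ does not depend on $n$. In the other case, form an array whose $n$th row lies in $P_n$ and take a weakly null diagonal. After deleting finitely many terms and renumbering, which preserves $x_{mn}\in P_n$, we may also assume that $z(x_{mn})<\eps/2$ for all $n$ and all $(z,W)\in\mathcal F_m$. Note that $\|x_{mn}\|>\eps$.

For $\pi=(z,W)\in\mathcal F_m$ and $n\in\N$ we define two \emph{successors} of $\pi$ at $(m,n)$. The open set $\{x^*\in W_n^\pi:x^*(x_{mn})>\eps\}$ is nonempty because $x_{mn}\in U(W_n^\pi)$. Choose a pair $(y,W^+)$ with $\overline{W^+}$ inside it. Choose also a pair $(z,W^-)$ with $\overline{W^-}\subset\{x^*\in W:x^*(x_{mn})<\eps/2\}$. Let $\mathcal P_{m+1}$ consist of all these successors. The only new first coordinates are the points $y$, one for each $(\pi,n)$, and $y\in W^\pi_n$. So \eqref{e:loss} gives
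\[
\theta(Q_{m+1})\ge\theta(Q_m)-|\mathcal F_m|\sum_n2^{-n}\eta=\tfrac12\theta(Q_m)>0,
\]
and the construction continues.

\emph{Step 3: oscillation.} Let $d_k=x_{m_kn_k}$ be a diagonal. Every pair that we have constructed belongs to $\mathcal F_m$ for all large $m$. Starting from $\pi_0=(z_0,K)$, choose $k_1<k_2<\cdots$ and pairs $\pi_j=(z_j,O_j)$ as follows. Take $k_j$ so large that $\pi_{j-1}\in\mathcal F_{m_{k_j}}$. Let $\pi_j$ be the successor of $\pi_{j-1}$ at $(m_{k_j},n_{k_j})$ with sign $+$ for odd $j$ and sign $-$ for even $j$. Since $\overline{O_j}\subset O_{j-1}$, there is $x^*\in\bigcap_jO_j$. It satisfies $x^*(d_{k_j})>\eps$ for odd $j$ and $x^*(d_{k_j})<\eps/2$ for even $j$. Thus the array is $\eps/2$--oscillating.
\end{proof}

\begin{cor}\label{c:dich}
If $E$ has the diagonal property, then every admissible charge is tame. If it does not, then $E$ contains a $\delta$--oscillating array for some $\delta$.
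\end{cor}

\begin{proof}
The first assertion follows from Lemma~\ref{l:key}, since an oscillating array has no weakly null diagonal.

For the second, let $(x_{mn})$ be an array with no weakly null diagonal and let $\mathcal U$ be a free ultrafilter on $\N$. The formula $\mu(S)=\lim_{m\to\mathcal U}\lim_{n\to\mathcal U}\chi_S(x_{mn})$ defines a two--valued admissible charge. For each $k$ it lies in the closure of the set $\mathcal M_k$ of Dirac measures at the points $x_{mn}$ with $m\ge k$. If $\mu$ were tame, Lemma~\ref{l:seq} would give a weakly null sequence $(x_{m_kn_k})$ with $m_k\ge k$, and some subsequence of it would be a diagonal. So $\mu$ is not tame, and Lemma~\ref{l:key} applies.
\end{proof}

The first half of the corollary produces convex sets.

\begin{prop}\label{p:conv}
Let $E$ have the diagonal property, let $A\subset E$ be remote, and let $r>0$. Then there is a convex symmetric set $V\subset rB$, disjoint from $A$, such that every weakly null sequence in $rB$ lies eventually in $V$.
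\end{prop}

\begin{proof}
By scaling we may assume $r=1$. It suffices to find a remote $J\subset B$ with $\operatorname{conv}(B\setminus J)\cap A=\emptyset$, since then $V=\operatorname{conv}(B\setminus(J\cup-J))$ works.

Suppose there is no such $J$. For every remote $J\subset B$ choose a finitely supported probability $\nu_J$ on $B\setminus J$ with barycenter in $A$. The remote sets are directed by inclusion. Let $\mu$ be a cluster point of the net $(\nu_J)$. Since $\nu_{J'}(J)=0$ for $J'\supset J$, the charge $\mu$ is admissible, and so it is tame by Corollary~\ref{c:dich}. Apply Lemma~\ref{l:seq} with every $\mathcal M_n$ equal to the set of all $\nu_J$. We obtain a weakly null sequence in $A$, a contradiction.
\end{proof}

The second half produces a set that cannot be separated from the origin. The passage from an array to a tree of vectors follows an idea of Fremlin \cite{Fre}.

\begin{prop}\label{p:tree}
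If $E$ fails the diagonal property, there is a nonempty s.w.\ closed set $A\subset B$ with $0\notin A$ that meets the norm closure of every open neighbourhood of $0$ in $(B,kw)$.
\end{prop}

\begin{proof}
Let $(x_{mn})$ be a $\delta$--oscillating array and put $\eta=\delta/8$, so that $\sum_{j\ge1}\eta^j\le\delta/4$. Let $A\subset B$ consist of the vectors
\[
a_\sigma=\sum_{j\ge1}\eta^jx_{\sigma_j\sigma_{j+1}},\qquad\sigma\in\N^\N,\ \sigma_1=1.
\]
Since $\|a_\sigma\|\ge\eta(\delta-\delta/4)$, we have $0\notin A$.

Let $(a_{\sigma^i})_i$ converge weakly. Suppose that $(\sigma^i_j)_i$ is unbounded for some $j$, and take the least such $j$; then $j\ge2$. Along a subsequence, $\sigma^i_1,\dots,\sigma^i_{j-1}$ are constant, say $\sigma^i_{j-1}=m$, and $\sigma^i_j$ increases strictly. Thus
\[
a_{\sigma^i}=c+\eta^{j-1}x_{m\sigma^i_j}+\eta^j\big(x_{\sigma^i_j\sigma^i_{j+1}}+u_i\big),\qquad\|u_i\|\le\delta/4,
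\]
with $c$ fixed. The second term is weakly null. The sequence in parentheses is a small perturbation of a diagonal, and some $x^*\in B^*$ oscillates on it by at least $\delta/2$. This contradicts weak convergence. Hence all coordinates are bounded, and a subsequence of $(\sigma^i)$ converges coordinatewise to some $\sigma$. Along it $a_{\sigma^i}\to a_\sigma$ in norm. So $A$ is s.w.\ closed.

Finally let $O$ be open in $(B,kw)$ with $0\in O$. Put $s_0=0$ and $\sigma_1=1$. Suppose $\sigma_1,\dots,\sigma_j$ are chosen and $s_{j-1}=\sum_{i<j}\eta^ix_{\sigma_i\sigma_{i+1}}\in O$. The vectors $s_{j-1}+\eta^jx_{\sigma_jn}$ lie in $B$ and converge weakly to $s_{j-1}$. So we can choose $n=\sigma_{j+1}$ with $s_j\in O$. Then $s_j\to a_\sigma\in A$ in norm.
\end{proof}

\section{Proofs of the main results and some remarks}\label{s3}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We prove the two cycles (1)$\Rightarrow$(2)$\Rightarrow$(3)$\Rightarrow$(4)$\Rightarrow$(1) and (2)$\Rightarrow$(5)$\Rightarrow$(6)$\Rightarrow$(1).

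(1)$\Rightarrow$(2). After a translation, $x=0$ and we may assume that $A$ is remote. We must find a c.c seminorm $p$ with $p\ge1$ on $A$.

First we strengthen Proposition~\ref{p:conv}: \emph{for a bounded remote set $A'$ and $r>0$, the set $V\subset rB$ can be chosen so that $A'+V$ is remote.} Let $A'\subset sB$. Take the set $V'$ given by Proposition~\ref{p:conv} for $A'$ and the radius $2(r+s)$, and put $V=\frac12V'\cap rB$. This set is convex and symmetric, and it eventually contains every weakly null sequence in $rB$. Suppose that $w_n=a_n+v_n$ is weakly null, with $a_n\in A'$ and $v_n\in V$. Then $\|2w_n\|\le2(r+s)$, so $2w_n\in V'$ for large $n$. Hence $a_n=\frac12(2w_n)+\frac12(-2v_n)\in V'$, which is impossible.

Using this repeatedly, choose such sets $V_r\subset rB$, $r\in\N$, so that every $A+V_1+\dots+V_r$ is remote. Each $V_r$ contains $0$, so $V=\bigcup_r(V_1+\dots+V_r)$ is an increasing union and is convex and symmetric. Since $0\notin A+V$, it is disjoint from $A$. Every weakly null sequence lies in some $rB$, and hence eventually in $V$. By Lemma~\ref{l:semi}(1), the Minkowski functional of $V$ is the required seminorm.

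(2)$\Rightarrow$(3). Denote the left side by $\bar f(x)$. If $x_n\to x$ weakly and $p$ is c.c, then $(f\square p)(x)\le f(x_n)+p(x-x_n)$ and $p(x-x_n)\to0$. So $(f\square p)(x)\le\bar f(x)$.

Conversely let $t<\bar f(x)$. The set $A=\{f\le t\}$ is bounded, and no sequence in it converges weakly to $x$. By (2) and rescaling, there is a c.c seminorm $p$ with $p(x-a)\ge t-\inf f$ for all $a\in A$ (take $p=0$ if $A$ is empty). Then $f(y)+p(x-y)\ge t$ both for $y\in A$ and for $y\notin A$. Hence $(f\square p)(x)\ge t$.

(3)$\Rightarrow$(4). If $f$ is s.w.l.s.c, then $\bar f=f$. Each $g=f\square p$ is real--valued and satisfies $|g(x)-g(y)|\le p(x-y)$, so it is s.w.\ continuous.

(4)$\Rightarrow$(1). Suppose (1) fails and take $A$ from Proposition~\ref{p:tree}. Applying (4) to $I_A$, we get an s.w.\ continuous $g$ with $g\le0$ on $A$ and $g(0)>0$. Then $\{x\in B:g(x)>g(0)/2\}$ is an open neighbourhood of $0$ in $(B,kw)$ whose norm closure misses $A$. This is a contradiction.

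(2)$\Rightarrow$(5). The closed subsets of $(rB,kw)$ are s.w.\ closed and bounded, so they are $ckw$--closed by (2).

(5)$\Rightarrow$(6). Every subspace of a locally convex space is regular.

(6)$\Rightarrow$(1). Suppose (1) fails and take $A$ from Proposition~\ref{p:tree}. By regularity, some open neighbourhood of $0$ in $(B,kw)$ has $kw$--closure disjoint from $A$. Its norm closure is contained in its $kw$--closure, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sep}]
We first show that (1) implies the following:
\begin{quote}
$(*)$ for any countably many bounded s.w.\ closed sets $A_j$ there is a c.c norm for which all $A_j$ are closed.
\end{quote}
By Theorem~\ref{t:main}(2), each $E\setminus A_j$ is a union of open balls of c.c seminorms. These balls are norm open and $E$ is separable, so countably many of them suffice for each $j$. Lemma~\ref{l:semi}(2) gives a c.c norm for which all the chosen balls are open. This proves $(*)$.

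(1)$\Rightarrow$(2). Apply $(*)$ to the sets $\{f\le t\}$, $t\in\mathbb Q$.

(2)$\Rightarrow$(3). Apply Proposition~\ref{p:TZG} to $(E,p)$.

(3)$\Rightarrow$(1) and (4)$\Rightarrow$(1). Both hypotheses imply (4) of Theorem~\ref{t:main}.

(1)$\Rightarrow$(4). We may assume $f\ge0$. Put $A_t=\{f\le t\}$. By $(*)$ there is a c.c norm $p$ for which all the sets $rB$ and $A_t\cap rB$, with $r\in\N$ and $t\in\mathbb Q$, are closed.

Fix $x_0$, a rational $t$ with $0<t<f(x_0)$, and an integer $r>\|x_0\|$. There is a $p$--continuous function $rB\to[0,t]$ that equals $t$ at $x_0$ and vanishes on $A_t\cap rB$. Extend it by zero to the $p$--closed set $rB\cup(A_t\cap(r+1)B)$, then by the Tietze theorem to $(r+1)B$, and continue in this way. We obtain $g:E\to[0,t]$ that vanishes on $A_t$, satisfies $g(x_0)=t$, and is $p$--continuous on bounded sets. Thus $g\le f$ and $g$ is s.w.\ continuous.

These functions, together with $0$, have supremum $f$. For every rational $t$, the set $\{f>t\}$ is the union of the norm open sets $\{g>t\}$, and hence of countably many of them. So $f=\sup_ng_n$ for a sequence $(g_n)$ of such functions, and $\max(g_1,\dots,g_n)$ increases to $f$.
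\end{proof}

The first half of the next proof is a classical derivation argument; compare \cite{TU}. Its second half uses Theorem~\ref{t:main}.

\begin{proof}[Proof of Theorem~\ref{t:one}]
(1)$\Rightarrow$(2). Fix $\eps>0$ and call $S\subset B^*$ \emph{small} if $U_\eps(S)$ is remote. Let $O$ be the union of all open subsets of $B^*$ that are covered by countably many small sets. As $B^*$ is compact and metrizable, $O$ itself is so covered. We claim that $K=B^*\setminus O$ is empty.

Suppose not. By the maximality of $O$, no nonempty relatively open subset of $K$ is small. Let $(W_m)$ run through a countable base of nonempty open sets of $K$, each member occurring infinitely often. Choose an array whose $m$th row lies in $U_\eps(W_m)$. For any full diagonal $(d_m)$ and any $j$, the open set $\bigcup_{m\ge j}\{x^*\in K:x^*(d_m)>\eps\}$ is dense in $K$. By the Baire theorem, some $x^*$ satisfies $x^*(d_m)>\eps$ infinitely often. This contradicts (1) and proves the claim.

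Letting $\eps$ run through $1,\frac12,\dots$, we obtain remote sets $J_1,J_2,\dots\subset B$ such that each set $\{x\in B:x^*(x)>\eps\}$, with $x^*\in B^*$ and $\eps>0$, lies in some $J_i$. By Theorem~\ref{t:main}(2) and Lemma~\ref{l:semi}(2), there is a c.c norm $p$ that is bounded away from $0$ on each $J_i$. A $p$--null sequence in $B$ eventually leaves each $J_i$, so it is weakly null.

(2)$\Rightarrow$(1). Choose $n_m$ with $p(x_{mn_m})<1/m$.

(2)$\Rightarrow$(3). A bounded $p$--convergent sequence converges weakly to the same limit. So bounded s.w.\ closed sets are $p$--closed.

(3)$\Rightarrow$(2). Applied to indicator functions, (3) shows that the sets $\{x\in B:x^*(x)\ge\eps\}$, $\eps>0$, are $p$--closed. A $p$--null sequence in $B$ eventually leaves each of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c}]
In a Schur space every array has a norm null diagonal. If $E$ fails the diagonal property, take a diagonal of the array given by Corollary~\ref{c:dich}. Its subsequences are again diagonals, so none is weakly Cauchy. By Rosenthal's $\ell_1$ theorem \cite{Ros74}, $E$ contains $\ell_1$.

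The diagonal property is invariant under isomorphisms and passes to closed subspaces. It fails in the $\ell_1$--sum of a sequence of non--Schur spaces $E_m$: take as $m$th row a normalized weakly null sequence in $E_m$, so that every diagonal is equivalent to the basis of $\ell_1$. This covers $\ell_1(\ell_r)$ for $r>1$ and $L_1[0,1]$. It also covers $W^{1,1}(\Omega)$, which contains the $\ell_1$--sum of the spaces $W_0^{1,1}(\Omega_m)$ for disjoint balls $\Omega_m\subset\Omega$.

By \cite{PS}, $C(K)$ contains no $\ell_1$ if $K$ is scattered, and contains every separable Banach space otherwise.

The space $\ell_1(\ell_1)$ is a Schur space. For $s>1$, a bounded sequence in $\ell_s(\ell_r)$ is weakly null iff each of its coordinate sequences is weakly null in $\ell_r$. Put $q(u)=\|u\|_1$ if $r=1$, and $q(u)=\sum_j2^{-j}|u_j|$ if $r>1$. Then $p(x)=\sum_i2^{-i}q(x_i)$ satisfies (2) of Theorem~\ref{t:one}.
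\end{proof}

We conclude with four remarks on the scope of the results.

\begin{rem}\label{r:Ros}
Suppose that $E$ contains no $\ell_1$. By \cite{Ros74}, every completely continuous operator on $E$ is compact, and hence weak--to--norm continuous on bounded sets. The second alternative in Theorem~\ref{t:main}(2) then says that $x$ is not in the weak closure of $A$. So Theorem~\ref{t:main} and Corollary~\ref{c} recover Proposition~\ref{p:Ros}, for spaces of any density.
\end{rem}

\begin{rem}\label{r:JT}
The norm in Theorem~\ref{t:sep} must in general depend on the function. The James tree space $JT$ is separable, contains no $\ell_1$, and has nonseparable dual \cite{Jam}. It has the diagonal property. It does not have the full diagonal property: by Remark~\ref{r:Ros}, a norm as in Theorem~\ref{t:one}(2) would metrize the weak topology of its ball, and this would make $JT^*$ separable.

Consider now $JT\oplus\ell_1$. Given an array, delete finitely many terms from the $m$th row so that its $\ell_1$--components have norm less than $1/m$, and then use the diagonal property of $JT$. So Theorems~\ref{t:main} and~\ref{t:sep} apply to this space, although Proposition~\ref{p:Ros} does not. Its ball is not $kw$--metrizable, since metrizability would imply the full diagonal property.
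\end{rem}

\begin{rem}
Separability is needed in Theorem~\ref{t:sep}(2). For uncountable $\Gamma$, the space $\ell_2(\Gamma)$ has the diagonal property but carries no c.c norm, since a c.c seminorm vanishes on all but countably many unit vectors $e_\gamma$. Coercivity is needed too. If all s.w.l.s.c indicator functions are l.s.c for c.c norms, then $kw=ckw$, and $E$ is reflexive or Schur by Proposition~\ref{p:GG}.
\end{rem}

\begin{rem}
For \emph{Lipschitz} s.w.l.s.c functions, which are singled out in \cite{TZG}, the diagonal property is not necessary. Suppose that $E$ is strongly weakly compactly generated \cite{SW}, as $L_1[0,1]$ is. This means that there is a convex symmetric weakly compact set $K$ such that, for each $\delta>0$, every weakly compact set lies in some $nK+\delta B$. Then every $L$--Lipschitz s.w.l.s.c function $f$ on $E$ is $ckw$--l.s.c.

It is enough to check this at $0$. Let $t+L\delta<f(0)$ with $\delta>0$, and put $C_0=\{0\}$. Suppose that $C_{n-1}$ is convex, symmetric and weakly compact, with $f>t+L\delta$ on it. By the Eberlein--\v Smulian theorem, $\{f\le t+L\delta\}\cap(C_{n-1}+nK)$ is weakly compact, and it is disjoint from $C_{n-1}$. So there is a closed convex symmetric weak neighbourhood $N_n$ of $0$ such that $f>t+L\delta$ on $C_n=C_{n-1}+(N_n\cap nK)$. Then $f>t$ on $V=\delta B+\bigcup_nC_n$.

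Any weakly null sequence can be written as $x_i=k_i+b_i$ with $k_i\in nK$ for a fixed $n$ and $\|b_i\|\le\delta/2$. Along a subsequence $k_i\to k$ weakly, where $\|k\|\le\delta/2$, and eventually $x_i=(k_i-k)+(k+b_i)\in C_{2n}+\delta B$. Applying this to all subsequences, we see that every weakly null sequence lies eventually in $V$. By Lemma~\ref{l:semi}(1), $V$ is a $ckw$--neighbourhood of $0$. We do not know a characterization of the spaces in which all coercive Lipschitz s.w.l.s.c functions are $ckw$--l.s.c.
\end{rem}

\end{document}
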